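# A Short Proof of the Recovery Guarantee for Non-Gaussian Single Index Models with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the main recovery guarantee of (Chen and Liu 2024), which concerns projected gradient descent for single index models with non-Gaussian sensing vectors, heavy-tailed observations and a Lipschitz generative prior. The difficulty is that each observation depends on the score vector it multiplies. We handle this with one Taylor expansion of the Gaussian density. The rest is Markov's inequality, a union bound over nets, and the definition of a projection. The theorem is obtained at full strength, with an explicit constant that does not depend on the truncation exponent. We also show that the companion theorem for second-order links is false as printed, and we prove a corrected version.

## Introduction

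Compressed sensing recovers a structured signal from few linear measurements. When the measurements pass through an unknown nonlinearity, a standard description of the data is the single index model (SIM)

$$y_i=f(\mathbf a_i^T\mathbf x^*,w_i),\qquad i=1,\ldots,m. \tag{1}$$

If the sensing vectors have score function $S_p$, then $\mathbb E[y_iS_p(\mathbf a_i)]$ is a multiple of $\mathbf x^*$. The algorithm of (Chen and Liu 2024) estimates this mean by $\frac1m\sum_i\tilde y_iS_p(\mathbf a_i)$, where $\tilde y_i$ is a truncation of $y_i$, and runs projected gradient descent over the range of a generative model. Theorem 1 of that work gives linear convergence to an error of order roughly $\sqrt{(k\log L)/m}$, where $k$ is the latent dimension and $L$ the Lipschitz constant.

Such a result needs a sub-Gaussian tail bound for the empirical mean, and the two obvious arguments do not supply one. Conditioning on the observations changes the distribution of the scores. Bernstein's inequality leaves a term proportional to the truncation level, which is too large unless $m$ is polynomially larger than $k\log L$. We use instead the inequality

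$$e^{sz-s^2/2}\le 1+sz+\tfrac14s^2e^{z^2/2}\qquad(s,z\in\mathbb R), \tag{2}$$

with $s$ a multiple of the observation and $z$ a marginal of the score. Since (2) holds pointwise, the dependence between the two plays no role.

### Related Work

We describe the closest arguments and what we take from them.

**SIMs with generative priors (Gaussian sensing vectors):** Chaining along nets of the latent ball was used for generative priors in (Bora et al. 2017), and Lemma 3 below is a form of that argument. Our projection step is standard (Shah and Hegde 2018; Liu and Han 2022). The simplest related proof that we know is in (Liu and Liu 2022), from which we take the idea of working on an event where $\sum_iy_i^2$ is bounded. That proof splits each sensing vector into components parallel and orthogonal to the signal and bounds them separately. It needs the orthogonal component to be independent of $y_i$, which is special to the Gaussian case, and it assumes $Lr=\Omega(\delta n)$ in the notation below. We need neither the splitting nor these conditions.

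**Heavy-tailed multipliers (non-Gaussian sensing vectors):** Truncated score estimators appear in (Yang, Balasubramanian, and Liu 2017) and, for generative priors, in (Wei, Yang, and Wang 2019). The general tool for dependent heavy-tailed multipliers is the inequality of (Mendelson 2016). Its proof uses symmetrization, a split into large and small coordinates at every scale, estimates for monotone rearrangements, and generic chaining. The work (Goldstein, Minsker, and Wei 2018) develops these methods for the truncation exponent used here. These multiplier bounds cover more general index sets. For the present theorem, Lemma 2 and a sequence of nets replace them. The proceedings text of (Chen and Liu 2024) contains no proofs, and we have not seen its supplement or the proofs of (Wei, Yang, and Wang 2019). Our comparison of methods is therefore with the other works above.

**Self-normalized inequalities:** Applying Markov's inequality to a variable of the form $\exp(\lambda A-\lambda^2B^2/2)$ is classical (de la Peña 1999; de la Peña, Klass, and Lai 2004). One-variable relatives of (2) are used in (Bercu and Touati 2008; Delyon 2009). In our problem these would normalize by $\sum_i\tilde y_i^2\langle S_p(\mathbf a_i),\mathbf u\rangle^2$, which changes with the direction $\mathbf u$. Inequality (2) normalizes by $\sum_i\tilde y_i^2$, so one event serves all directions.

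### Contributions

- We prove (Chen and Liu 2024, Theorem 1) in full, without quoting any result on concentration or empirical processes. The proof also removes the factor $\sqrt{(1+\kappa)/\kappa}$ from the error bound.
- We give a counterexample to (Chen and Liu 2024, Theorem 2) and prove a corrected guarantee. The proof of the first theorem does not depend on this part.

## Preliminary

### Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|X\|_{L_\alpha}=(\mathbb E|X|^\alpha)^{1/\alpha}$. The sub-Gaussian norm $\|\mathbf b\|_{\psi_2}$ of a random vector is the least $K$ such that $\|\langle\mathbf b,\mathbf u\rangle\|_{L_\alpha}\le K\sqrt\alpha$ for all $\alpha\ge1$ and all $\mathbf u$ in the unit sphere $\mathcal S^{n-1}$.

The generative model $G:B^k(r)\to\mathbb R^n$ is an $L$-Lipschitz map on the closed ball of radius $r$ in $\mathbb R^k$. Its range is $\mathcal R(G)$, and $\mathcal P_G(\mathbf x)$ is any nearest point to $\mathbf x$ in this compact set. For $\delta\in(0,Lr]$ we put

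$$D=k\log\frac{4Lr}{\delta}\ge\log4.$$

### The Assumption on the SIM

We work in the setting of (Chen and Liu 2024).

**Assumption 1.** *The pairs $(\mathbf a_i,y_i)$ are i.i.d. copies of $(\mathbf a,y)$, where $y=f(\mathbf a^T\mathbf x^*,w)$, $\|\mathbf x^*\|=1$, and:*

- *The entries of $\mathbf a$ are i.i.d. with a differentiable density $p_0$. With $s_0=-p_0'/p_0$, the score $S_p(\mathbf a)=(s_0(a_j))_{j=1}^n$ satisfies $K:=\|S_p(\mathbf a)\|_{\psi_2}<\infty$.*
- *The noise $w$ and the vector $\mathbf a$ are independent.*
- *The link $f$ has a derivative $f'$ in its first argument.*
- *$\|y\|_{L_q}\le M$ for some $q>4$ and $M>0$.*

Fix $\kappa\in(0,q/4-1)$. For $\tau>0$ let $\tilde y=\operatorname{sign}(y)\min\{|y|,\tau\}$, and define $\tilde y_i$ likewise. Since $|y-\tilde y|\le|y|^{2+\kappa}/\tau^{1+\kappa}$ and $4+2\kappa<q$, we have

$$\|y-\tilde y\|_{L_2}\le M(M/\tau)^{1+\kappa}. \tag{3}$$

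## The Algorithm and Theory for First-order Links

A link is of first order if $\mu=\mathbb E[f'(\mathbf a^T\mathbf x^*,w)]$ is finite and nonzero. We start from the classical identity of (Stein et al. 2004), whose proof we include for completeness.

**Lemma 1.** *Under Assumption 1, a first-order link satisfies $\mathbb E[yS_p(\mathbf a)]=\mu\mathbf x^*$.*

*Proof.* Fix $w$ and all entries of $\mathbf a$ except $a_j$, and let $g(a_j)=f(\mathbf a^T\mathbf x^*,w)p_0(a_j)$. By Fubini's theorem, for almost all values of the fixed variables both $g$ and $g'=(x_j^*f'-fs_0)p_0$ are integrable on $\mathbb R$. Hence $\int g'=0$. Averaging over the fixed variables gives $\mathbb E[ys_0(a_j)]=\mu x_j^*$. ∎

From an arbitrary $\mathbf x^{(0)}$, the algorithm iterates

$$\mathbf x^{(\ell+1)}=\mathcal P_G\Big((1-2\eta)\mathbf x^{(\ell)}+\frac{2\eta}{m}\sum_{i=1}^m\tilde y_iS_p(\mathbf a_i)\Big). \tag{4}$$

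**Theorem 1.** *Let Assumption 1 hold with a first-order link and $\mu\mathbf x^*\in\mathcal R(G)$. Let $\tau=m^{\frac1{2(1+\kappa)}}M$, $\beta\ge2$ and $\delta\in(0,Lr]$, and put $C_0=96KM\sqrt\beta$. With probability at least $1-e^{-D}-e^{-\beta}$, for all $\eta\in(0,\frac12]$, all $\mathbf x^{(0)}$ and all $\ell\ge0$,*

$$\|\mathbf x^{(\ell+1)}-\mu\mathbf x^*\|\le\max\Big\{\delta,\ \ 2(1-2\eta)\|\mathbf x^{(\ell)}-\mu\mathbf x^*\|+4\eta C_0\sqrt{\frac Dm}\Big\}. \tag{5}$$

**Remark 1.** *This contains (Chen and Liu 2024, Theorem 1). The constant there is $C_{\mathbf a,y,\beta}=CKM\sqrt{\beta(1+\kappa)/\kappa}$, which exceeds $C_0$ when the absolute constant is $C=96$. That theorem assumes $\eta\in(\frac14,\frac12]$ and $\delta\le4\eta C_{\mathbf a,y,\beta}\sqrt{D/m}$, so (5) gives exactly its conclusion,*

$$\|\mathbf x^{(\ell+1)}-\mu\mathbf x^*\|\le2(1-2\eta)\|\mathbf x^{(\ell)}-\mu\mathbf x^*\|+4\eta C_{\mathbf a,y,\beta}\sqrt{\frac{k\log\frac{4Lr}\delta}{m}}.$$

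*The probability stated there is $1-e^{-\Omega(k\log(Lr/\delta))}-e^{-\beta}$. It follows from ours when $\delta\le Lr$ and is vacuous otherwise.*

### Proof of Theorem 1

We need one probabilistic lemma and one deterministic lemma. In the first, $Y$ and $Z$ may depend on each other in any way.

**Lemma 2.** *Let $(Y_i,Z_i)_{i=1}^m$ be i.i.d. copies of a pair $(Y,Z)$ with $\mathbb EY^4\le1$ and $\mathbb Ee^{Z^2}\le4$. For all $b,t>0$,*

$$\mathbb P\Big(\frac1m\sum_iY_i^2\le b\ \text{ and }\ \frac1m\sum_iY_iZ_i-\mathbb E[YZ]>\sqrt{\frac{2(b+1)t}{m}}\Big)\le e^{-t}.$$

*Proof.* Let $\phi(s)=e^{sz-s^2/2}=e^{z^2/2}e^{-(s-z)^2/2}$. With $v=(s-z)^2$,

$$\phi''(s)=(v-1)e^{-v/2}e^{z^2/2}\le2e^{-3/2}e^{z^2/2}\le\tfrac12e^{z^2/2}.$$

Taylor's formula at $s=0$ now gives (2). Substitute $s=\lambda Y$ and $z=Z$. By Cauchy–Schwarz, $\mathbb E[Y^2e^{Z^2/2}]\le2$, so

$$\mathbb Ee^{\lambda YZ-\lambda^2Y^2/2}\le1+\lambda\mathbb E[YZ]+\lambda^2/2\le e^{\lambda\mathbb E[YZ]+\lambda^2/2}.$$

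Since the pairs are independent, the variable

$$W=\exp\Big(\lambda\sum_i\big(Y_iZ_i-\mathbb E[YZ]\big)-\frac{\lambda^2}2\sum_i(Y_i^2+1)\Big)$$

has mean at most $1$. Take $\lambda=\sqrt{2t/((b+1)m)}$. On the event in the statement we have $W>e^{2t-t}=e^t$, and Markov's inequality finishes the proof. ∎

**Lemma 3.** *Fix $\boldsymbol\theta\in\mathcal R(G)$ and $\delta\in(0,Lr]$. There are sets $\mathcal U_1,\mathcal U_2,\ldots\subset\mathbb R^n$ with $|\mathcal U_j|\le e^{2jD}$ such that every $\mathbf x\in\mathcal R(G)$ has an expansion*

$$\mathbf x-\boldsymbol\theta=\sum_{j\ge1}\mathbf u_j,\qquad\mathbf u_j\in\mathcal U_j,\qquad\sum_{j\ge1}j\|\mathbf u_j\|\le\|\mathbf x-\boldsymbol\theta\|+5\delta.$$

*Proof.* For $\rho\le r$, a maximal $\rho$-separated subset of $B^k(r)$ is a $\rho$-net. By comparing volumes, it has at most $(1+2r/\rho)^k\le(4r/\rho)^k$ points. Take $\rho=4^{1-j}\delta/L$ and apply $G$. This gives a $4^{1-j}\delta$-net $\mathcal N_j$ of $\mathcal R(G)$ with $|\mathcal N_j|\le(4^jLr/\delta)^k\le e^{jD}$. Put $\mathcal N_0=\{\boldsymbol\theta\}$, and let $\mathcal U_j$ be the set of differences $\mathcal N_j-\mathcal N_{j-1}$.

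Let $\mathbf x_j$ be a nearest point to $\mathbf x$ in $\mathcal N_j$, and let $\mathbf u_j=\mathbf x_j-\mathbf x_{j-1}$. The series telescopes to $\mathbf x-\boldsymbol\theta$. We have $\|\mathbf u_1\|\le\|\mathbf x-\boldsymbol\theta\|+\delta$ and $\|\mathbf u_j\|\le5\cdot4^{1-j}\delta$ for $j\ge2$. Finally, $5\sum_{j\ge2}j4^{1-j}=35/9<4$. ∎

*Proof of Theorem 1.* Write $\boldsymbol\theta=\mu\mathbf x^*$ and $\boldsymbol\xi=\frac1m\sum_i\tilde y_iS_p(\mathbf a_i)-\boldsymbol\theta$.

**Step 1: one direction.** Let $Y=\tilde y/M$, so that $\mathbb EY^4\le1$ and $Y^2\le m$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\Big(\frac1m\sum_iY_i^2\Big)\le(1+2/m)^m\le e^2.$$

By Markov's inequality, the event $\mathcal E=\{\frac1m\sum_iY_i^2\le\beta+2\}$ has probability at least $1-e^{-\beta}$.

For a unit vector $\mathbf u$, let $Z=\langle S_p(\mathbf a),\mathbf u\rangle/(3K)$. Then $\mathbb EZ^{2j}\le(2j/9)^j\le j!\,(2e/9)^j$ for $j\ge1$. As $2e/9<3/4$, this gives $\mathbb Ee^{Z^2}\le4$. By Lemma 1,

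$$\langle\boldsymbol\xi,\mathbf u\rangle=3KM\Big(\frac1m\sum_iY_iZ_i-\mathbb E[YZ]\Big)+\mathbb E\big[(\tilde y-y)\langle S_p(\mathbf a),\mathbf u\rangle\big].$$

The last term is at most $KM\sqrt{2/m}$, by (3) and Cauchy–Schwarz. Apply Lemma 2 with $b=\beta+2$. For $t\ge1$ we have $3\sqrt{2(\beta+3)t}+\sqrt2\le(3\sqrt5+1)\sqrt{\beta t}\le8\sqrt{\beta t}$. By homogeneity, for every fixed $\mathbf u\in\mathbb R^n$ and $t\ge1$,

$$\mathbb P\Big(\mathcal E\ \text{ and }\ \langle\boldsymbol\xi,\mathbf u\rangle>8KM\sqrt{\beta t/m}\,\|\mathbf u\|\Big)\le e^{-t}. \tag{6}$$

**Step 2: the whole range.** Let $\varepsilon=16KM\sqrt{\beta D/m}$. Apply (6) with $t=4jD$ to every $\mathbf u\in\mathcal U_j$, for every $j\ge1$. Outside an event of probability at most

$$e^{-\beta}+\sum_{j\ge1}e^{2jD}e^{-4jD}\le e^{-\beta}+e^{-D},$$

all these vectors satisfy $\langle\boldsymbol\xi,\mathbf u\rangle\le\varepsilon\sqrt j\,\|\mathbf u\|\le\varepsilon j\|\mathbf u\|$. Lemma 3 then gives

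$$\langle\boldsymbol\xi,\mathbf x-\boldsymbol\theta\rangle\le\varepsilon\big(\|\mathbf x-\boldsymbol\theta\|+5\delta\big)\quad\text{for all }\mathbf x\in\mathcal R(G). \tag{7}$$

**Step 3: the projection.** Let $d_\ell=\|\mathbf x^{(\ell)}-\boldsymbol\theta\|$. The point projected in (4) is $\mathbf v=\boldsymbol\theta+(1-2\eta)(\mathbf x^{(\ell)}-\boldsymbol\theta)+2\eta\boldsymbol\xi$. Expanding $\|\mathbf v-\mathbf x^{(\ell+1)}\|^2\le\|\mathbf v-\boldsymbol\theta\|^2$ and using (7), we get

$$d_{\ell+1}^2\le2\langle\mathbf v-\boldsymbol\theta,\mathbf x^{(\ell+1)}-\boldsymbol\theta\rangle\le2(1-2\eta)d_\ell d_{\ell+1}+4\eta\varepsilon(d_{\ell+1}+5\delta).$$

If $d_{\ell+1}>\delta$, dividing by $d_{\ell+1}$ gives $d_{\ell+1}\le2(1-2\eta)d_\ell+24\eta\varepsilon$. Since $6\varepsilon=C_0\sqrt{D/m}$, this proves (5). ∎

## The Algorithm and Theory for Second-order Links

Now suppose that $\nu=\mathbb E[f''(\mathbf a^T\mathbf x^*,w)]>0$ and $\mathbf x^*\in\mathcal R(G)\subseteq\mathcal S^{n-1}$. For a matrix-valued function $\mathbf H$, consider the projected power method

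$$\mathbf x^{(\ell+1)}=\mathcal P_G(\mathbf V\mathbf x^{(\ell)}),\qquad\mathbf V=\frac1m\sum_{i=1}^m\tilde y_i\mathbf H(\mathbf a_i). \tag{8}$$

Theorem 2 of (Chen and Liu 2024) takes $\mathbf H=S_pS_p^T$ and $\tau=(m/D_0)^{\frac1{2(1+\kappa)}}M$, where $D_0=k\log(Lr)$. It involves a constant $C'$ independent of $m$ and $\delta$, and it allows any $\delta\le2C'\sqrt{D/m}$. It asserts, with the probability quoted in Remark 1, that $c_0=\langle\mathbf x^{(\ell_0)},\mathbf x^*\rangle>0$ implies

$$\|\mathbf x^{(\ell)}-\mathbf x^*\|\le\frac{4C'}{\nu c_0}\sqrt{\frac Dm}\quad\text{for all }\ell>\ell_0. \tag{9}$$

However, the second-order Stein identity (Janzamin, Sedghi, and Anandkumar 2014) reads

$$\mathbb E[yT_p(\mathbf a)]=\nu\,\mathbf x^*(\mathbf x^*)^T,\qquad T_p(\mathbf a)=S_p(\mathbf a)S_p(\mathbf a)^T-\operatorname{Diag}\big(s_0'(a_j)\big)_{j=1}^n. \tag{10}$$

Omitting the diagonal term creates a bias that does not decrease with $m$.

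**Proposition 1.** *For every $n\ge2$ there is an instance of the above setting, satisfying Assumption 1, with $\mathbf x^{(0)}\in\mathcal R(G)$ and $\langle\mathbf x^{(0)},\mathbf x^*\rangle=1/\sqrt2$, such that the following holds. With $\mathbf H=S_pS_p^T$ and the above $\tau$, for every fixed $\ell\ge1$,*

$$\|\mathbf x^{(\ell)}-\mathbf x^*\|\to\sqrt2\quad\text{almost surely as }m\to\infty.$$

*In particular, the assertion (9) is false.*

*Proof.* Let $G(z)=(\cos z,\sin z,0,\ldots,0)$ on $[-\pi,\pi]$, so $k=L=1$ and $r=\pi$. Let $\mathbf x^*=\mathbf e_1$ and $\mathbf x^{(0)}=G(\pi/4)$. Take for $p_0$ the logistic density, with distribution function $F(a)=1/(1+e^{-a})$. Then $s_0=2F-1$ and $s_0'=(1-s_0^2)/2$. The scores $U_j=s_0(a_j)$ are therefore independent and uniform on $(-1,1)$.

Let $f(x,w)=5s_0(x)^2-3$, so that $y=5U_1^2-3$. Both $y$ and the score are bounded, so Assumption 1 holds, and

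$$\nu=\tfrac52\,\mathbb E\big[(1-3U_1^2)(1-U_1^2)\big]=\tfrac23.$$

For large $m$ no observation is truncated. We have $\mathbb E[yU_1^2]=\mathbb E[yU_1U_2]=0$ and $\mathbb E[yU_2^2]=-4/9$. Hence the leading $2\times2$ block of $\mathbf V$ converges almost surely to $\operatorname{Diag}(0,-4/9)$.

The map $\mathcal P_G$ keeps the first two coordinates and normalizes them, and it is continuous where they are not both zero. By induction on $\ell\ge1$, $\mathbf x^{(\ell)}\to(-1)^\ell\mathbf e_2$. On the other hand, $\delta=1/m$ is allowed for large $m$. With this choice the bound in (9) tends to $0$, while its stated probability tends to $1-e^{-\beta}>0$. ∎

The corrected statement keeps track of the bias. Its proof is in the Appendix.

**Theorem 2.** *Let Assumption 1 hold with $\nu>0$ and $\mathbf x^*\in\mathcal R(G)\subseteq\mathcal S^{n-1}$. Suppose that $\|\mathbf u^T\mathbf H(\mathbf a)\mathbf v\|_{L_\alpha}\le K_H\alpha$ for all unit vectors $\mathbf u,\mathbf v$ and all $\alpha\ge1$. For $\tau>0$ and $0<\delta\le\min\{1,Lr\}$, put*

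$$\boldsymbol\Delta=\mathbb E[y\mathbf H(\mathbf a)]-\nu\,\mathbf x^*(\mathbf x^*)^T,\qquad\gamma=\max\Big\{\sqrt{\frac Dm},\ \frac{\tau D}{Mm},\ \Big(\frac M\tau\Big)^{1+\kappa}\Big\}.$$

*With probability at least $1-e^{-D}$, whenever $\mathbf x^{(\ell_0)}\in\mathcal R(G)$ and $c_0=\langle\mathbf x^{(\ell_0)},\mathbf x^*\rangle>0$, the iterates (8) satisfy*

$$\|\mathbf x^{(\ell)}-\mathbf x^*\|\le\max\Big\{\delta,\ \frac{CK_HM\gamma+8\|\boldsymbol\Delta\|}{\nu c_0}\Big\}\quad\text{for all }\ell>\ell_0, \tag{11}$$

*where $C$ is an absolute constant.*

**Remark 2.** *For $\mathbf H=S_pS_p^T$, Cauchy–Schwarz gives $K_H=2K^2$, so (11) applies to the original algorithm with no further distributional assumption. When (10) holds, $\boldsymbol\Delta=\operatorname{Diag}(\mathbb E[ys_0'(a_j)])_{j=1}^n$. For the full score $\mathbf H=T_p$, as used in (Yang et al. 2017), identity (10) gives $\boldsymbol\Delta=\mathbf 0$. One may then take $K_H=2K^2+\sup_{\alpha\ge1}\|s_0'(a_1)\|_{L_\alpha}/\alpha$, provided this is finite.*

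If $D\le m$, the choice $\tau=(m/D)^{\frac1{2(1+\kappa)}}M$ gives $\gamma=\sqrt{D/m}$. If $0<D_0\le m$, the original choice of $\tau$ gives $\gamma\le\sqrt{D/D_0}\,\sqrt{D/m}$, which has the same order when $D=O(D_0)$. In either case the intended rate holds when the bias vanishes.

## Conclusion

The first-order guarantee of (Chen and Liu 2024) follows from the pointwise inequality (2), a union bound over nets, and the projection inequality. The second-order guarantee needs a correction, either a bias term in the bound or the full second-order score in the algorithm.

## Appendix: Proof of Theorem 2

We follow the same three steps. The first is now the usual proof of Bernstein's inequality, and the last is a version of the one-step estimate in (Liu et al. 2022). Write $\boldsymbol\Xi=\mathbf V-\mathbb E[y\mathbf H(\mathbf a)]$.

**Step 1: one pair of directions.** For unit vectors $\mathbf u,\mathbf v$, let $Y=\tilde y/M$ and $Z=\mathbf u^T\mathbf H(\mathbf a)\mathbf v/(8K_H)$. Then $\mathbb E(2|Z|)^j\le(j/4)^j\le j!\,(e/4)^j$. Hence $\mathbb Ee^{2|Z|}\le4$ and $\mathbb E[Y^2e^{|Z|}]\le2$.

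Take $\lambda=\min\{\sqrt{D/m},M/\tau\}$. Since $|\lambda Y|\le1$, the exponential series gives

$$\mathbb Ee^{\lambda YZ}\le1+\lambda\mathbb E[YZ]+\lambda^2\mathbb E[Y^2e^{|Z|}]\le e^{\lambda\mathbb E[YZ]+2\lambda^2}.$$

By independence and Markov's inequality, for $s>0$ we have, with probability at least $1-e^{-sD}$,

$$\frac1m\sum_iY_iZ_i-\mathbb E[YZ]\le2\lambda+\frac{sD}{m\lambda}\le(2+s)\gamma.$$

By (3) and Cauchy–Schwarz, $|\mathbb E[(\tilde y-y)\mathbf u^T\mathbf H(\mathbf a)\mathbf v]|\le2K_HM\gamma$. So for any fixed $\mathbf u,\mathbf v\in\mathbb R^n$,

$$\mathbb P\big(\mathbf u^T\boldsymbol\Xi\mathbf v>(8s+18)K_HM\gamma\,\|\mathbf u\|\|\mathbf v\|\big)\le e^{-sD}. \tag{12}$$

**Step 2: the whole range.** Take the sets of Lemma 3 with $\boldsymbol\theta=\mathbf x^*$, and let $\mathcal U_0=\{\mathbf x^*\}$. Apply (12) with $s=4(i+j)$ to all $\mathbf u\in\mathcal U_j$ and $\mathbf v\in\mathcal U_i$, for $j\ge1$ and $i\ge0$. The total failure probability is at most

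$$\sum_{j\ge1,\,i\ge0}e^{-2(i+j)D}=\frac{e^{-2D}}{(1-e^{-2D})^2}\le e^{-D}.$$

For $\mathbf x,\mathbf x'\in\mathcal R(G)$, expand $\mathbf x-\mathbf x^*=\sum_{j\ge1}\mathbf u_j$ and $\mathbf x'=\sum_{i\ge0}\mathbf v_i$ by Lemma 3, with $\mathbf v_0=\mathbf x^*$. We have $8s+18\le50j(1+i)$ and $\sum_i(1+i)\|\mathbf v_i\|\le1+2(2+5\delta)\le15$. Summing over $i$ and $j$ gives

$$(\mathbf x-\mathbf x^*)^T\boldsymbol\Xi\mathbf x'\le750K_HM\gamma\big(\|\mathbf x-\mathbf x^*\|+5\delta\big). \tag{13}$$

**Step 3: the projection.** Let $A=4(4500K_HM\gamma+\|\boldsymbol\Delta\|)/(\nu c_0)$. We prove (11) with $C=36000$, for which its right side is $\max\{\delta,2A\}$. Unit vectors are at distance at most $2$, so we may assume $A\le1$.

Suppose that $\mathbf x^{(\ell)}\in\mathcal R(G)$ and $c=\langle\mathbf x^{(\ell)},\mathbf x^*\rangle\ge c_0/2$, as holds for $\ell=\ell_0$. Let $d=\|\mathbf x^{(\ell+1)}-\mathbf x^*\|$. Since $\mathcal R(G)$ lies in the sphere, $\mathbf x^{(\ell+1)}$ maximizes $\langle\cdot,\mathbf V\mathbf x^{(\ell)}\rangle$ over $\mathcal R(G)$, and $\langle\mathbf x^{(\ell+1)}-\mathbf x^*,\mathbf x^*\rangle=-d^2/2$. Using $\mathbf V=\nu\,\mathbf x^*(\mathbf x^*)^T+\boldsymbol\Delta+\boldsymbol\Xi$ and (13), we obtain

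$$0\le(\mathbf x^{(\ell+1)}-\mathbf x^*)^T\mathbf V\mathbf x^{(\ell)}\le-\tfrac12\nu cd^2+\|\boldsymbol\Delta\|d+750K_HM\gamma(d+5\delta).$$

If $d>\delta$, this gives $d\le A$. Thus $d\le\max\{\delta,A\}\le1$, and so $\langle\mathbf x^{(\ell+1)},\mathbf x^*\rangle=1-d^2/2\ge c_0/2$. Induction on $\ell$ completes the proof. ∎
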